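# Strong K-Sets with Finite-Field Counters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strong $k$-set structure follows a stream of insertions and deletions, decides whether at most $k$ distinct items remain, and if so lists them with their frequencies. We consider strict streams with $N$ possible items and frequencies at most $M\ge3$, and deterministic structures that keep the total frequency and $d$ linear counters modulo a prime $p>M$. Using the cap set method, we prove that
$$d\ \ge\ \frac{\log\binom Nk}{\log(e(1+p/M))}.$$
We match this bound up to a constant factor when $p/M$ is bounded, when $(2k)^{1+\epsilon}\le p/M\le N^{1/k}$, and when $k$ is bounded and $p/M\le N$. In particular, for constant $k$ and $M=N$, the $O(\log^2N)$ bits of Ganguly and Majumder cannot be improved by linear counters over a field of the size they use. A larger characteristic gives a strong $k$-set in $O(k\log N+k^2\log(2kM))$ bits. This is optimal among all deterministic algorithms when $k\log(2kM)=O(\log N)$.

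## 1 Introduction

Suppose that a server sees connections being opened and closed by clients from a large address space. It wants to list the active clients whenever there are at most $k$ of them. If it is promised that there are at most $k$, then $2k$ power sums over a finite field suffice. Without the promise, it must also be sure that a large population of clients is not imitating a small one.

Ganguly and Majumder [12] call these the *weak* and the *strong* $k$-set problem. They observe that the strong problem has a small-space solution because frequencies are non-negative, and they implement their counters in a finite field to save space. A finite field, however, has no order. We ask how much of the benefit of non-negativity survives reduction modulo $p$, and find that it is governed by the ratio of $p$ to the largest frequency.

### 1.1 Data Streaming Model

Items come from $\{1,\dots,N\}$. Each record changes the frequency $f_i$ of one item by an integer. All streams are *strict*, with $0\le f_i\le M$ at all times. We assume $1\le k\le N/2$. Logarithms are to base 2.

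### 1.2 *K*-set structures with linear counters

Following [12], a strong $k$-set supports updates and three queries. *IsCard* reports whether at most $k$ frequencies are non-zero. If so, *Count* returns their number and *Retrieve* returns the items and their frequencies. A weak $k$-set omits *IsCard*. Counting the possible outputs of *Retrieve* shows that every deterministic $k$-set needs
$$\log\binom Nk+k\log M \tag{1}$$
bits.

**Definition 1.** *A linear structure is given by elements $a_1,\dots,a_N$ of a finite abelian group. It stores the integer $l_0=\sum_i f_i$ and the group element $\sum_i f_ia_i$. Queries may be answered by arbitrary functions of these values. If the group is $\mathbb F_p^d$, we call it a $(p,d)$-structure, and we call $H=p/M$ its headroom.* □

A counter in $GF(p^b)$ amounts to $b$ counters modulo $p$. The definition therefore covers linear counters over any field of characteristic $p$, including the power sums and dyadic levels of [12, Section 4.2]. The coefficients $a_i$ are regarded as part of the program unless stated otherwise.

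### 1.3 Previous work

Exact integer power sums give a strong $k$-set in $O(k^2\log N+k\log M)$ bits [12]. Sparse recovery with expanders [4] gives one with $O(k\log(N/k))$ integer counters. Hashing all multi-sets of total size at most $kM$ gives $O(kM\log N)$ bits. None of these bounds is $O(k\log N)$ when both $k$ and $M$ grow.

Two further bounds are stated in [12]. Lemma 4 there gives $O(k(\log M+\log N)^2)$ bits, using a field of size $O(kM+N)$. Its rank test for *IsCard* is justified by positive definiteness, which does not carry over to finite fields. This is why we supply $l_0$ exactly (see Section 3). Lemma 7 there claims $O(k(\log M+\log N+\log s))$ bits for *IsCard* on streams of length $s$. Appendix A shows that its counters do not determine the answer. We use neither lemma.

### 1.4 Contributions

Our main lower bound says that, for $M\ge3$, a $(p,d)$-structure supporting *IsCard* has
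$$d=\Omega\left(\frac{k\log(N/k)}{\log(2H)}\right).\tag{2}$$
For $p>M$, we show that (2) is tight in three ranges:

- $H=O(1)$, for every $k$;
- $(2k)^{1+\epsilon}\le H\le N^{1/k}$, for any fixed $\epsilon>0$;
- $k=O(1)$ and $H\le N$.

This separates strong from weak $k$-sets over the same field. For $M=N$ and $M<p\le4M$, a weak $k$-set needs at most $2k$ counters, whereas a strong one needs $\Theta(k\log(N/k))$.

The construction for the second range yields a strong $k$-set in $O(k\log N+k^2\log(2kM))$ bits, including the description of its coefficients. It meets (1) up to a constant factor when $k\log(2kM)=O(\log N)$. For example, with $k=\log M=\sqrt{\log N}$, the space falls from $O(\log^2N)$ to $\Theta(\log^{3/2}N)$.

For fixed $k$, we also bound the leading constant in (2). If $H\to\infty$ and $\log H=o(\min(\log M,\log N))$, it lies between $k$ and $2k+1$ in units of $\log N/\log H$.

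The bound (2) concerns linear counters of one characteristic, not arbitrary algorithms. Our constructions fix their coefficients by the probabilistic method and are then correct on every stream.

### 1.5 Organization

Section 2 describes related problems. Section 3 proves the lower bound, and Section 4 gives the matching constructions. Section 5 improves the constants using cyclotomic fields. Section 6 concludes.

## 2 Related Problems

### 2.1 Multicolored sum-free sets

A *$c$-colored sum-free set* of size $L$ in an abelian group is a collection of tuples $(z_{1,j},\dots,z_{c,j})$, $1\le j\le L$, such that
$$z_{1,j_1}+\dots+z_{c,j_c}=0\quad\Longleftrightarrow\quad j_1=\dots=j_c.$$
The following bound comes from the polynomial method of Croot, Lev and Pach [6] and Ellenberg and Gijswijt [10], as developed by Tao [18] and Blasiak et al. [5]. It is stated and proved in [14, Theorem 1.2].

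**Fact 1.** *For $p$ prime and $c\ge3$, a $c$-colored sum-free set in $\mathbb F_p^d$ has size at most $\Gamma_{p,c}^{\,d}$, where*
$$\Gamma_{p,c}=\min_{0<\gamma<1}\frac{1+\gamma+\dots+\gamma^{p-1}}{\gamma^{(p-1)/c}}.$$

### 2.2 Sparse recovery and neighborly polytopes

Over the reals, unique recovery of non-negative sparse vectors corresponds to neighborliness of a polytope [8], and $2k+1$ measurements suffice. Lower bounds shaped like (2) are known when recovery must tolerate noise [7], or when $k$-subsets must be separated with a margin [2]. Our problem has neither requirement.

Quadratic functions have been used for neighborly embeddings by Kalai and Wigderson [13]. Closest to our construction is that of Bangachev, Bresler, Kogan and Polyanskiy [2]. They use the lift $x\mapsto x\otimes x$ in dimension $\Theta(k^2)$ with inverse-polynomial margin, which after rounding costs order $k^2\log N$ bits. We apply the same lift to short integer labels, and ask it only to confine the support to $O(k)$ items. The labels form a variant of a random subspace-evasive set [9].

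### 2.3 Sets avoiding a linear equation

A linear strong $k$-set must avoid linear relations with at most $k$ negative coefficients. For $k=1$, this is what Behrend's sphere construction [3] achieves, and Section 4 extends his use of squared distances. General equations were studied by Ruzsa [16]. We return to them in Section 5.3.

## 3 Lower Bounds

We first describe correctness in terms of differences of frequency vectors. A *$T$-collision* of a linear structure is a non-zero vector $v\in\mathbb Z^N$ with at most $k$ negative entries such that
$$\sum_i v_i=0,\qquad \sum_i v_ia_i=0,\qquad \max_i|v_i|\le T.$$

**Lemma 1.** *(a) A linear structure with no $M$-collision is a strong $k$-set. (b) A linear structure that supports* IsCard *has no $(M-1)$-collision.*

*Proof.* (a) Search for a vector $g\in\{0,\dots,M\}^N$ with at most $k$ non-zero entries that produces the stored values. If there is none, *IsCard* is false. If there is one, then $f-g$ is zero or an $M$-collision, so $f=g$.

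(b) Let $v$ be an $(M-1)$-collision. Its entries sum to zero, so $v_j>0$ for some $j$. Choose a $k$-element set $S$ that contains all negative positions of $v$ and omits $j$. Put $g_i=1+\max(0,-v_i)$ for $i\in S$, and $g_i=0$ otherwise.

Both $g$ and $g+v$ lie in $\{0,\dots,M\}^N$, and they produce the same stored values. The support of $g$ is $S$, while that of $g+v$ contains $S\cup\{j\}$. So *IsCard* errs on one of them. □

**Theorem 1.** *Let $M\ge3$. Every $(p,d)$-structure that supports* IsCard *satisfies*
$$d\ \ge\ \frac{\log\binom Nk}{\log(e(H+1))}.$$

*Proof.* For each $k$-element set $S$, put $\sigma(S)=\sum_{i\in S}a_i$ and form the $M$-tuple
$$\bigl(\sigma(S),\ \dots,\ \sigma(S),\ -(M-1)\sigma(S)\bigr).$$
We claim that these $\binom Nk$ tuples form an $M$-colored sum-free set. Each tuple sums to zero. Conversely, suppose that
$$\sigma(S_1)+\dots+\sigma(S_{M-1})-(M-1)\sigma(S_M)=0,$$
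and consider the integer vector
$$v=\mathbf 1_{S_1}+\dots+\mathbf 1_{S_{M-1}}-(M-1)\mathbf 1_{S_M}.$$
It satisfies $\sum v_i=0$, $\sum v_ia_i=0$ and $|v_i|\le M-1$. Its negative positions lie in $S_M$. By Lemma 1(b), $v=0$. Hence every element of $S_M$ belongs to every $S_j$, and all the sets are equal. This proves the claim.

Now apply Fact 1 with $c=M$ and $\gamma=H/(H+1)$. Since
$$\Gamma_{p,M}\le\frac{\gamma^{-H}}{1-\gamma}=(H+1)\Bigl(1+\frac1H\Bigr)^H\le e(H+1),$$
we obtain $\binom Nk\le(e(H+1))^d$. □

If $p<M$, there is no such structure at all, because $(p,-p,0,\dots,0)$ is an $(M-1)$-collision. Therefore a characteristic $p=O(kM)$ forces
$$d\log p=\Omega\left(\frac{k\log(N/k)\log M}{\log(2k)}\right)$$
bits. When $M=N$, every field of size $O(kM+N)$ has such a characteristic. For constant $k$, the bound is then $\Omega(\log^2N)$, the order stated in [12, Lemma 4].

Without the exact total $l_0$, matters are much worse. Every sequence of more than $d(p-1)$ vectors in $\mathbb F_p^d$ has a non-empty zero-sum subsequence [15]. So if $d<N(M-1)/(p-1)$, some non-zero $v\in\{0,\dots,M-1\}^N$ has $\sum v_ia_i=0$. Adding $v$ to the indicator vector of a $k$-element set that omits a point of its support changes *IsCard* and leaves the counters unchanged.

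## 4 *K*-set structures over a finite field

We give one construction that needs no spare headroom and another that turns headroom into fewer counters.

### 4.1 Small headroom

The first construction is an expander sketch [4, 17] whose counters are allowed to wrap around. Put $D=\lceil\log(N/k)\rceil+1$, and take $D$ hash tables with $64k$ buckets each. Each bucket stores the total frequency of its items modulo $p$.

We choose the hash functions so that
$$\text{every set of $s$ items, $1\le s\le4k$, occupies more than $Ds/2$ buckets.}\tag{3}$$
To see that this is possible, hash independently at random and reveal the $Ds$ values of a fixed set in turn. Each value repeats an earlier bucket with conditional probability at most $s/(64k)$. The set therefore violates (3) with probability at most
$$2^{Ds}\Bigl(\frac{s}{64k}\Bigr)^{Ds/2}=\Bigl(\frac{s}{16k}\Bigr)^{Ds/2}.$$
Since $D\ge2$ and $s/(16k)\le1/4$, the total failure probability is at most
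$$\sum_{s=1}^{4k}\left(\frac{eN}{s}\Bigl(\frac{s}{16k}\Bigr)^{D/2}\right)^s
\le\sum_{s\ge1}\Bigl(\frac{eN}{4k}\,2^{-D}\Bigr)^s\le\sum_{s\ge1}(e/8)^s<1.$$

**Theorem 2.** *For every prime $p>M$, there is a $(p,d)$-structure with $d=64k(\lceil\log(N/k)\rceil+1)$ that is a strong $k$-set.*

*Proof.* Suppose that $v$ is an $M$-collision. Its positive entries sum to at most $kM$, and its negative positions occupy at most $Dk$ buckets.

In any other bucket occupied by the support of $v$, the entries sum to a positive multiple of $p$. There are at most $DkM/p<Dk$ such buckets. Thus the support occupies fewer than $2Dk$ buckets, and by (3) it has fewer than $4k$ items.

Applying (3) to the support itself, some bucket contains exactly one of its items, say $i$. Then $p$ divides $v_i$, although $0<|v_i|\le M<p$. So there is no $M$-collision, and Lemma 1(a) applies. □

### 4.2 Basic properties of guards

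For larger headroom, we add *guard* counters to a weak $k$-set. They will force every collision to have small support.

Fix integers $q\ge2$ and $m\ge k$, and let $G=\{0,\dots,q-1\}^m$. The *width* $w(\phi)$ of a function $\phi:G\to\mathbb Z$ is its maximum minus its minimum.

**Definition 2.** *A guard is a list $\Phi$ of functions $G\to\mathbb Z$ with the following property. For every $Y\subseteq G$ with $1\le|Y|\le k$, some real linear combination $F_Y$ of $\Phi$ and the constant function is non-negative on $G$ and vanishes exactly at the points of $G$ in the affine hull of $Y$.* □

**Lemma 2.** *The $m(m+3)/2$ monomials of degrees 1 and 2 form a guard, with widths at most $(q-1)^2$.*

*Proof.* Let $F_Y(x)$ be the squared Euclidean distance from $x$ to the affine hull of $Y$. This is a polynomial of degree at most 2. The widths are immediate. □

Give each item $i$ a label $(x_i^1,\dots,x_i^n)\in G^n$. For a $k$-element set $S$, let $C(S)$ consist of the items $i$ such that, for every $j$, the point $x_i^j$ lies in the affine hull of $\{x_u^j:u\in S\}$.

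**Lemma 3.** *Let $t\ge1$ be an integer, and suppose that*
$$q^{(m-k+1)n}\ge N^{1+k/t}.\tag{4}$$
*Choose the labels uniformly and $(k+t)$-wise independently. With positive probability, $|C(S)|<k+t$ for every $S$.*

*Proof.* An affine space of dimension at most $k-1$ projects injectively onto some set of at most $k-1$ coordinates. Hence it contains at most $q^{k-1}$ points of $G$.

Given the labels of $S$, any $t$ specified other items therefore all lie in $C(S)$ with probability at most $q^{-(m-k+1)nt}\le N^{-(k+t)}$. There are $\binom Nk\binom{N-k}t<N^{k+t}$ choices of $S$ and these items. □

Fix such labels. The *guard counters* are the $n|\Phi|$ sums
$$\sum_i f_i\,\phi(x_i^j),\qquad \phi\in\Phi,\quad 1\le j\le n.$$

**Lemma 4.** *Suppose that a linear structure keeps each guard counter modulo an integer greater than $kM\,w(\phi)$. Then every $M$-collision is supported in $C(S)$ for some $k$-element set $S$.*

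*Proof.* Let $v$ be an $M$-collision, and let $S$ be a $k$-element set containing its negative positions. The positive and negative parts of $v$ have the same total, which is at most $kM$. Hence
$$\Bigl|\sum_i v_i\,\phi(x_i^j)\Bigr|\le kM\,w(\phi).$$
This sum is divisible by its modulus, so it is zero as an integer.

Fix $j$ and put $Y=\{x_u^j:u\in S\}$. Since also $\sum v_i=0$, linearity gives
$$\sum_i v_i\,F_Y(x_i^j)=0.$$
The terms with $i\in S$ vanish, and the others are non-negative. Thus $F_Y(x_i^j)=0$ whenever $v_i\ne0$. This holds for every $j$, which proves the lemma. □

### 4.3 Implementing *k*-sets with guards

Suppose that $p>kM\,w(\phi)$ for all $\phi\in\Phi$, and that $p>M$. Keep the guard counters modulo $p$. Put $b=\lceil\log N/\log p\rceil$, choose distinct $\alpha_1,\dots,\alpha_N\in GF(p^b)$, and also keep the power sums
$$\sum_i f_i\alpha_i^r,\qquad 0\le r<k+t,$$
as in [12].

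By Lemmas 3 and 4, an $M$-collision has fewer than $k+t$ non-zero entries. These entries are non-zero modulo $p$, and the corresponding Vandermonde columns are independent. So there is no $M$-collision, and we have a strong $k$-set with
$$d=n|\Phi|+(k+t)\left\lceil\frac{\log N}{\log p}\right\rceil.\tag{5}$$

**Theorem 3.** *If $q\ge2$ and $p>kM(q-1)^2$, there is a $(p,d)$-structure that is a strong $k$-set and has*
$$d\le7k^2+\frac{7k\log N}{\log q}.$$
*In particular, $d\le7k^2+14k\log N/\log(H/k)$ is achievable whenever $H>k$.*

*Proof.* Use Lemma 2 with $m=2k$, $t=k$ and
$$n=\left\lceil\frac{2\log N}{(k+1)\log q}\right\rceil.$$
Then (4) holds. Since $|\Phi|=k(2k+3)\le5k^2$ and $(2k+3)/(k+1)\le5/2$, we have
$$n|\Phi|\le5k^2+\frac{5k\log N}{\log q}.$$
As $p\ge q$, the second term of (5) is at most $2k+2k\log N/\log q$. This gives the first bound. For the second, take $q=\lceil\sqrt{H/k}\,\rceil$. □

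**Corollary 1.** *Let $p>M\ge3$. In each of the three ranges of Section 1.4, the least $d$ for which some $(p,d)$-structure is a strong $k$-set is $\Theta(k\log(N/k)/\log(2H))$.*

*Proof.* The lower bound is Theorem 1. Theorem 2 covers the first range.

In the second range, $\log(H/k)\ge\frac{\epsilon}{1+\epsilon}\log H$ and $k^2\le k\log N/\log H$. Also $N\ge(2k)^k$, so $\log(N/k)=\Theta(\log N)$. Theorem 3 gives the bound.

In the third range, use Theorem 2 if $H\le4k^2$ and Theorem 3 otherwise. □

If we are free to choose the field, the factor $\log p$ in the cost of a counter cancels against the factor $\log q$ saved in their number.

**Corollary 2.** *There is a deterministic strong $k$-set for strict streams that uses $O(k\log N+k^2\log(2kM))$ bits, including its coefficients. When $k\log(2kM)=O(\log N)$, the optimal space among all deterministic algorithms is $\Theta(k\log N)$.*

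*Proof.* Let $q$ be a power of two with $2kM\le q<4kM$, and let $p$ be a prime between $q^3$ and $2q^3$. By Theorem 3, the counters and $l_0$ fit in the stated space.

A label has $h=mn\log q$ bits, where $\log N\le h\le4\log N+2k\log q$. Evaluating a random polynomial of degree less than $2k$ over $GF(2^h)$ gives $2k$-wise independent labels. By Lemma 3, some such polynomial works. It and the descriptions of the two fields take $O(kh)$ bits, and the coefficients $a_i$ can be computed from them. The search in Lemma 1(a) fits in the same space.

The lower bound is (1), since the hypothesis implies $k=O(\log N)$. □

## 5 *K*-set structures using cyclotomic arithmetic

Condition (4) wastes little when $m$ is much larger than $k$, but then Lemma 2 uses too many functions. We now construct a guard with only $(k+\frac12)m$ functions. The tool is the linearized polynomial underlying Gabidulin codes [11], in its characteristic-zero form [1].

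### 5.1 A smaller guard

Let $m+1$ be an odd prime, with $m\ge k$. Let $\zeta$ be a primitive $(m+1)$-th root of unity, and let $K=\mathbb Q(\zeta)$. The Galois group of $K$ is cyclic; let $\tau$ generate it. We identify $x\in G$ with $\sum_{u=1}^m x_u\zeta^u$, and take all coordinates in the basis $\zeta,\dots,\zeta^m$. Both $\tau$ and complex conjugation permute this basis, and they commute.

**Lemma 5.** *The coordinates of $x$ and of the products $x\,\overline{\tau^jx}$, $0\le j<k$, form a guard. It can be listed as $m$ functions of width $q-1$ and $(k-\frac12)m$ functions of width at most $2m(q-1)^2$.*

*Proof.* We first show that every rational subspace $U\subseteq K$ of dimension $r$ is the kernel of a map
$$P(z)=\sum_{j=0}^r c_j\,\tau^jz,\qquad c_j\in K.$$
For $r=0$, take $P(z)=z$. Given $P$ with kernel $U$ and an element $u\notin U$, put
$$P'(z)=P(u)\,\tau(P(z))-\tau(P(u))\,P(z).$$
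Then $P'(z)=0$ exactly when $P(z)/P(u)$ is fixed by $\tau$, that is, when it is rational. So the kernel of $P'$ is $U+\mathbb Qu$, which completes the induction.

Given $Y$, write its rational affine hull as $y+U$, where $\dim U\le k-1$. This set contains the same points of $G$ as the real affine hull. Take $P$ with kernel $U$, and define
$$F_Y(x)=\operatorname{Tr}_{K/\mathbb Q}\Bigl(P(x-y)\,\overline{P(x-y)}\Bigr)=\sum_{j=0}^{m-1}\bigl|\tau^jP(x-y)\bigr|^2.$$
This function is non-negative and vanishes exactly on $y+U$.

Its expansion consists of a constant, a rational linear function of $x$, and the terms
$$\operatorname{Tr}_{K/\mathbb Q}\bigl(c_i\bar c_j\,\tau^ix\,\overline{\tau^jx}\bigr),\qquad 0\le i,j\le\dim U.$$
For $i\le j$, we have $\tau^ix\,\overline{\tau^jx}=\tau^i\bigl(x\,\overline{\tau^{j-i}x}\bigr)$. The term is therefore a rational linear function of the coordinates of $x\,\overline{\tau^{j-i}x}$. The case $i>j$ follows by conjugation. Hence the functions form a guard.

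The element $x\bar x$ is real, so its coordinates at $\zeta^u$ and $\zeta^{-u}$ agree, and only $m/2$ of them are needed. Finally, multiplying out any of the products gives $\sum_{u=0}^m\beta_u\zeta^u$ with $0\le\beta_u\le m(q-1)^2$. Its coordinates are $\beta_u-\beta_0$, which gives the stated widths. □

### 5.2 Leading constants

**Theorem 4.** *For every $k$ and $\epsilon>0$, there is a constant $C$ such that the following hold.*

*(a) If $H\ge C$, some $(p,d)$-structure is a strong $k$-set and has*
$$d\le(2k+1+\epsilon)\frac{\log N}{\log H}+C\left\lceil\frac{\log N}{\log p}\right\rceil.$$

*(b) Some linear structure is a strong $k$-set and stores at most $(3k+1+\epsilon)\log N+C\log(2M)$ bits, not counting its coefficients.*

*Proof.* Fix $t$ and $m$, with $m+1$ an odd prime, so large that
$$\lambda=\frac{m}{m-k+1}\Bigl(1+\frac kt\Bigr)\le1+\frac{\epsilon}{4k+2}.$$
Implied constants below depend only on $k$ and $\epsilon$.

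(a) Use Lemma 5 with $q=\lceil\sqrt{H/(2km)}\,\rceil$. Then $kM\cdot2m(q-1)^2<p$, so Section 4.3 applies. For the least $n$ satisfying (4),
$$n|\Phi|\le\Bigl(k+\frac12\Bigr)\Bigl(m+\frac{\lambda\log N}{\log q}\Bigr).$$
Since $2\log q\ge\log H-\log(2km)$, the claim follows from (5) once $C$ is large enough.

(b) Take $n=1$ and $q=\lceil N^{\lambda/m}\rceil$, which satisfy (4). Keep each guard counter modulo $kM\,w(\phi)+1$. By Lemma 5, these counters occupy at most
$$m\log q+(2k-1)m\log q+O(\log(2M))\le2k\lambda\log N+O(\log(2M))$$
bits.

By Lemmas 3 and 4, at most $R=N^k(2M+1)^{k+t}$ vectors remain as possible $M$-collisions. Choose a prime $p'$ with $R<p'\le2R$, and add one counter $\sum f_ib_i$ modulo $p'$. For independent uniform $b_i$, each remaining vector has zero sum with probability $1/p'$. Some choice of the $b_i$ therefore leaves no collision.

This counter takes $k\log N+O(\log(2M))$ bits, and $l_0$ takes $\log N+O(\log(2M))$ bits. Lemma 1(a) completes the proof. □

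If $H\to\infty$ and $\log H=o(\min(\log M,\log N))$, the last term in (a) is negligible. Together with Theorem 1, this gives the constants $k$ and $2k+1$ announced in Section 1.4.

### 5.3 An application to linear equations

Consider a fixed equation $c_1z_1+\dots+c_sz_s=0$ with non-zero integer coefficients summing to zero. A solution is *trivial* if, for each value, the coefficients of the variables taking that value sum to zero [16].

**Corollary 3.** *If at most $k$ of the coefficients are negative, then $\{1,\dots,X\}$ contains a set of size at least $X^{1/(3k)-o(1)}$ with only trivial solutions.*

*Proof.* Use the construction of Theorem 4(b) with $M=\sum_j|c_j|$. Encode item $i$ as a mixed-radix integer whose digits are the numbers $\phi(x_i^1)-\min\phi$ and $b_i\in\{0,\dots,p'-1\}$. Use the radices $Mw(\phi)+1$ and $Mp'$, respectively. The resulting integers are $O(N^{3k+\epsilon})$.

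Given a solution, let $v_i$ be the sum of the coefficients assigned to item $i$. Then $\sum v_i=0$, $\sum|v_i|\le M$, and at most $k$ entries are negative. Each $v$-weighted digit sum is smaller in absolute value than its radix. Starting from the lowest digit, all these sums must vanish. Since there is no $M$-collision, $v=0$ and the solution is trivial.

The same argument, applied to the difference of two items, shows that the $N$ integers are distinct. Shift them by one and let $\epsilon$ tend to zero. □

The exponent does not depend on the number of variables, unlike the greedy exponent $1/(s-1)$ of [16]. For the equation $W(y_1+\dots+y_k)=z_1+\dots+z_{kW}$, distinct $k$-element subsets must have distinct sums. So the exponent cannot in general exceed $1/k$.

## 6 Conclusions

For linear counters of characteristic $p$, the test that distinguishes a strong $k$-set from a weak one requires $\Omega(k\log(N/k)/\log(2p/M))$ counters. This is tight in the three ranges of Section 1.4. With enough headroom, the counting bound is attained whenever $k\log(2kM)=O(\log N)$.

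For growing $k$, our bounds differ by a factor of up to $O(\log k)$ when $H\le k^{1+o(1)}$. We also leave open whether the $k^2$ term in Theorem 3 can be replaced by $k$, and what the leading constant is for fixed $k$.

## References

1. D. Augot, P. Loidreau, and G. Robert. "Rank metric and Gabidulin codes in characteristic zero". In *Proc. IEEE ISIT*, 2013.
2. K. Bangachev, G. Bresler, J. Kogan, and Y. Polyanskiy. "Is Dimensionality a Barrier for Retrieval Models?". arXiv:2605.23556, 2026.
3. F. A. Behrend. "On sets of integers which contain no three terms in arithmetical progression". *Proc. Nat. Acad. Sci.*, 32, 1946.
4. R. Berinde, A. Gilbert, P. Indyk, H. Karloff, and M. Strauss. "Combining geometry and combinatorics: A unified approach to sparse signal recovery". In *Proc. Allerton*, 2008.
5. J. Blasiak, T. Church, H. Cohn, J. Grochow, E. Naslund, W. Sawin, and C. Umans. "On cap sets and the group-theoretic approach to matrix multiplication". *Discrete Analysis*, 2017.
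6. E. Croot, V. Lev, and P. Pach. "Progression-free sets in $\mathbb Z_4^n$ are exponentially small". *Ann. of Math.*, 185, 2017.
7. K. Do Ba, P. Indyk, E. Price, and D. Woodruff. "Lower bounds for sparse recovery". In *Proc. SODA*, 2010.
8. D. Donoho and J. Tanner. "Sparse nonnegative solution of underdetermined linear equations by linear programming". *Proc. Nat. Acad. Sci.*, 102, 2005.
9. Z. Dvir and S. Lovett. "Subspace evasive sets". In *Proc. STOC*, 2012.
10. J. Ellenberg and D. Gijswijt. "On large subsets of $\mathbb F_q^n$ with no three-term arithmetic progression". *Ann. of Math.*, 185, 2017.
11. E. M. Gabidulin. "Theory of codes with maximum rank distance". *Problems Inform. Transmission*, 21, 1985.
12. S. Ganguly and A. Majumder. "Deterministic K-Set Structure". Preliminary version in *Proc. ACM PODS*, 2006.
13. G. Kalai and A. Wigderson. "Neighborly embedded manifolds". *Discrete Comput. Geom.*, 40, 2008.
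14. L. M. Lovász and L. Sauermann. "A lower bound for the $k$-multicolored sum-free problem in $\mathbb Z_m^n$". arXiv:1804.08837, 2018.
15. J. E. Olson. "A combinatorial problem on finite Abelian groups, I". *J. Number Theory*, 1, 1969.
16. I. Z. Ruzsa. "Solving a linear equation in a set of integers I". *Acta Arith.*, 65, 1993.
17. M. Sipser and D. Spielman. "Expander codes". *IEEE Trans. Inf. Theory*, 42, 1996.
18. T. Tao. "A symmetric formulation of the Croot–Lev–Pach–Ellenberg–Gijswijt capset bound". Blog post, 2016.

## A The fixed-point counters of [12]

Section 5.3 of [12] stores $\sum_i f_i\,i^{r/N}$ for $0\le r\le2k+1$, with $32(\log N+\log M+\log s)$ bits after the binary point. We show that these values do not determine *IsCard*.

Fix $k\ge1057$, take $M=2$ and $s=2k$, and let $N$ grow. Implied constants may depend on $k$. The unit in the last place is $\eta=\Theta(N^{-32})$. Inserting item $i$ adds to counter $r$ a fixed multiple of $\eta$ that lies within $O(\eta)$ of $i^{r/N}$.

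The counters are determined by their forward differences at $r=0$, of orders $0,\dots,2k+1$. The difference of order $j$ of the sequence $i^{r/N}$ is
$$(i^{1/N}-1)^j=O\bigl(((\log N)/N)^j\bigr),$$
which is $O(\eta)$ for $j\ge33$.

Now insert a $k$-element set. Each of the first 33 stored differences has $O(N^{32})$ possible values, and each remaining difference has $O(1)$. There are thus $O(N^{1056})$ possible states, which is fewer than $\binom Nk$ for large $N$.

Two distinct $k$-element sets $S$ and $S'$ therefore give the same counters. Inserting $S$ twice gives the same state as inserting $S$ and then $S'$. The first stream has $k$ distinct items, and the second has more.
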